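\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{asspt}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\mathbf{d}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Ensemble Filtering with Sparse Randomised Observations:\\ Accuracy and Small-Noise Optimality at Any Observation Density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Localised ensemble Kalman filters are routinely applied to unstable high-dimensional systems of which only a small part is observed. We analyse a discrete-time tapered filter with perturbed observations and inflation. The dynamics has finite-range interactions on a graph of polynomial growth, and in each cycle every component is observed with conditional probability at least $p$. For every $p>0$, an ensemble size and a localisation radius independent of the dimension suffice, however strong the coupling and the instability.

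For linear and nearly linear dynamics, the component error is of the order $\eps$ of the noise, uniformly in time and dimension, in all moments below a sharp exponent. For smooth nonlinear dynamics and an accurate initial ensemble, it is of order $\eps$ in probability for times up to a power of $1/\eps$. If the model is also bounded and $\eps$ is small, a local safeguard extends this to all times after a burn-in, at a cost linear in the dimension. With independent uniformly drawn observation sets and correctly specified Gaussian noise, the safeguarded filter comes arbitrarily close to Bayes optimality as $\eps\to0$. The constants are far from practical values.
\end{abstract}

\section{Introduction}

In numerical weather prediction, a chaotic model with very many components is tracked by a small ensemble and a sparse, changing observation network. Localisation \cite{HM98,Hunt07} keeps the ensemble small. The ensemble correlations are expected to carry information from the observed components to all the others. How sparse the observations may be before this breaks down is a basic question of data assimilation.

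Abedini, de Wiljes and Dubinkina \cite{AWD} studied this question for a localised filter that observes a random set of $N_J$ out of $N_x$ components. Their accuracy bounds rest on a coverage assumption: with probability close to one, every component is strongly correlated, in the filter's own covariance, with a nearby observed component. This is a hypothesis on the output of the filter, so it does not tell us which $N_J$ is sufficient. They therefore learned $N_J$ with a bandit algorithm, and for the Lorenz-96 model obtained values close to the number of positive Lyapunov exponents. In this article we show that, for a suitably designed filter, \emph{every} positive fraction $N_J/N_x$ is sufficient and no hypothesis on the ensemble covariance is needed.

Accuracy of the nonlinear ensemble Kalman--Bucy filter was proved for complete observations in \cite{WRS18} and, with localisation, in \cite{WT20}. The results for partial observations in \cite{SS15,Law16,SW24} require that correcting the observed variables already makes the dynamics contract. For linear systems, Tong \cite{Tong18} analysed a local filter with an ensemble of size $O(\log N_x)$. He assumed a stable localised covariance structure and verified it for weak interactions. Cheng, Sanz-Alonso and Waniorek \cite{CSW26} recently proved time-uniform closeness to the Kalman filter for weakly coupled, uniformly detectable blocks, again with a logarithmic ensemble size. The analysis of local particle filters in \cite{RvH15} also needs weak interactions. Exponential decay of optimal linear gains is known under uniform stabilisability and detectability; see \cite{Shin23} for the dual control problem.

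None of these hypotheses is available for sparse random observations. There are arbitrarily large space-time regions without data, the optimal covariance is unbounded, and correcting only the observed variables can fail completely (Section~\ref{sec:lin}).

\subsection{Main contributions}

All results concern finite-range dynamics on graphs of polynomial growth and the filter defined in Section~\ref{sec:background}. Their constants do not depend on $N_x$.
\begin{itemize}
\item In Section~\ref{sec:lin}, we prove time-uniform accuracy with a bounded ensemble for linear and nearly linear dynamics at any observation density. The range of finite error moments is the best possible.
\item In Section~\ref{sec:nonlin}, we treat smooth nonlinear dynamics. From an accurate start, the filter tracks the signal for times up to a power of the inverse noise level. For bounded models and small noise, a local safeguard gives accuracy at all times after a burn-in, without an accurate start.
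\item In Section~\ref{sec:opt}, we show that uniformly drawn observations localise the exact Kalman filter exponentially, without uniform detectability. For correctly specified Gaussian noise, we deduce that the safeguarded filter is Bayes optimal in the small-noise limit up to any prescribed tolerance, uniformly in time and dimension.
\end{itemize}

\section{Mathematical background}\label{sec:background}

The $N_x$ components are indexed by the vertices of a connected graph with distance $\dist$ and balls $B(i,R)$. We consider
\begin{equation}\label{eq:model}
X_t=F_t(X_{t-1})+\sigma\eps\,\xi_t,\qquad Y_t(j)=X_t(j)+\eps\,\zeta_t(j),\quad j\in J_t,
\end{equation}
for $t=1,2,\dots$, with $\eps\in(0,1]$ and $\sigma\in[0,1]$. The $\xi_t(i)$ and $\zeta_t(j)$ are independent standard normal variables, independent of $X_0$ and of the initial ensemble. The case $\sigma=0$ is a deterministic signal. Assumptions~\ref{a:local}--\ref{a:init} are in force throughout.

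\begin{asspt}[Local interactions]\label{a:local}
We have $|B(i,R)|\le C_0(1+R)^d$ for all $i$ and $R$, and $[F_t]_i$ depends only on the components in $B(i,1)$.
\end{asspt}

Any finite interaction range reduces to this case by adding edges.

\begin{asspt}[Randomised observations]\label{a:obs}
The sequence $(J_t)$ has a known law and is independent of all other randomness. For some $p\in(0,1)$,
\[
\Prob(j\in J_t\mid J_1,\dots,J_{t-1})\ge p\qquad\text{for all }j,t .
\]
\end{asspt}

We speak of \emph{uniform sampling} if the $J_t$ are independent, uniformly distributed sets of size $N_J\ge pN_x$. The Poisson switching of \cite{AWD}, with intensity $\lambda$ per cycle, satisfies Assumption~\ref{a:obs} with $p=(1-e^{-\lambda})N_J/N_x$.

\begin{asspt}[Initial ensemble]\label{a:init}
For some $R_0\ge\eps$, every member satisfies $\E|X^{(m)}_0(i)-X_0(i)|^k\le(\sqrt k\,R_0)^k$ for all $i$ and $k\ge1$.
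\end{asspt}

The filter has an ensemble size $M$, an integer radius $r$ and an inflation parameter $\theta\in(0,1]$. Let $\HH$ be the space of vectors in $\R^M$ with zero sum, with inner product $(M-1)^{-1}\sum_m v_mw_m$. The ensemble at component $i$ consists of its mean $\overline X_t(i)$ and its anomaly $a_t(i)\in\HH$. Thus $\|a_t(i)\|$ is the ensemble spread, and inner products are sample covariances. The tracking error is $e_t=\overline X_t-X_t$. Let $g_t(i),h_t(i)\in\HH$ be independent vectors, each obtained by centring $M$ fresh standard normal variables.

\paragraph{Forecast.} Apply a forecast map $\widetilde F_t$ to every member. The \emph{plain filter} uses $\widetilde F_t=F_t$. If $\overline X{}^f_t(i)$ and $z_t(i)$ are the resulting mean and anomaly, set
\begin{equation}\label{eq:forecast}
u_t(i)=(1+\theta)z_t(i)+b_t(i)g_t(i),\qquad b_t(i)=\eps+\theta\max_{j\in B(i,1)}\|a_{t-1}(j)\| .
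\end{equation}
This combines multiplicative inflation with an additive inflation that adapts to the local spread; compare \cite{TMK16}.

\paragraph{Analysis.} Put $y_t(j)=u_t(j)+\eps h_t(j)$. Let $\Pi_t(i,R)$ be the orthogonal projection in $\HH$ onto the span of the $y_t(j)$ with $j\in J_t\cap B(i,R)$. Fix a non-increasing Lipschitz taper $\phi$ with $\phi(0)=1$ and $\phi(1)=0$, such as that of \cite{GC99}, and define
\[
T_t(i)=\sum_{R=0}^{r-1}\omega_R\,\Pi_t(i,R),\qquad \omega_R=\phi\Big(\frac Rr\Big)-\phi\Big(\frac{R+1}r\Big).
\]
The gain is given by $T_t(i)u_t(i)=\sum_jK_t(i,j)y_t(j)$, with $K_t(i,j)=0$ unless $j\in J_t\cap B(i,r)$. It is almost surely unique once $M>\max_i|B(i,r)|$, which we assume. The update is
\begin{equation}\label{eq:analysis}
\overline X_t=\overline X{}^f_t+K_t(Y_t-\overline X{}^f_t),\qquad a_t(i)=u_t(i)-T_t(i)u_t(i).
\end{equation}

With a single projection, this is the local analysis with perturbed observations \cite{BLE98,HM98} in regression form. We average its gain over the cut-off radius, in the way that a tapered covariance estimator averages banded ones \cite{CZZ10}. If the $y_t(j)$ are uncorrelated, this multiplies the gain entries by $\phi(\dist(i,j)/r)$. Apart from the inflation, one cycle needs only local regressions, so its cost is linear in $N_x$.

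We write $\FF_t$ for the $\sigma$-field of everything generated up to time $t$. Constants $c,C>0$ may depend on $C_0,d,p,\phi$, on moment orders and on the model bounds $L,L_0,L_2$ below. They never depend on $N_x,t,i,\eps$ or $R_0$. Dependence on the filter parameters is stated where it occurs.

\section{Bounds for signal tracking}

\subsection{Nearly linear dynamics}\label{sec:lin}

We formulate the structural hypothesis for the forecast map, because it will later be applied to modified nonlinear models.

\begin{asspt}[Nearly linear forecast]\label{a:near}
We have $\widetilde F_t(x)=A_tx+G_t(x)$, where $A_t$ and $G_t$ are $\FF_{t-1}$-measurable. Moreover, $A_t(i,j)=0$ for $\dist(i,j)>1$, and
\[
\sum_j|A_t(i,j)|\le L,\qquad |[G_t(x)-G_t(x')]_i|\le\kappa\max_{j\in B(i,1)}|x_j-x'_j| ,
\]
with $L>1$ and $\kappa\le1$.
\end{asspt}

The bound $L$ is arbitrary, and all Lyapunov exponents may be positive. Define
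\[
\alpha_\star=\frac{\log\big(1/(1-p)\big)}{\log L}.
\]

The first lemma replaces the coverage assumption. For a function $v$ on space-time, write $(Dv)_s=v_s-A_sv_{s-1}$. The backward cone of depth $n$ is
\[
\mathcal C_n(t,i)=\{(s,j):\ t-n<s\le t,\ \dist(i,j)\le t-s\}.
\]

\begin{lemma}[Local observability]\label{lem:obs}
Let Assumption~\ref{a:near} hold and let $n\le t$. There are a constant $\Omega_n\ge nL^n$, depending only on $n,L,C_0,d$, and an event $E$ with
\[
\Prob(E^{\rm c}\mid\FF_{t-n})\le|B(i,n)|(1-p)^n ,
\]
such that on $E$ every function $v$ with values in a Hilbert space satisfies
\[
\|v_t(i)\|\le\Omega_n\max_{(s,j)\in\mathcal C_n(t,i)}\max\big\{\|(Dv)_s(j)\|,\ \one_{j\in J_s}\|v_s(j)\|\big\}.
\]
\end{lemma}

The set of uncertain components may spread through the whole cone. The \emph{dimension} of the uncertainty, however, shrinks on average by the factor $1-p$ per cycle. The next lemma shows that the ensemble exploits this. Its proof uses no decay of the ensemble correlations, only that $T_t(i)$ varies slowly with $i$.

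\begin{lemma}[Spread bound]\label{lem:spread}
Let Assumption~\ref{a:near} hold and let $0<\alpha<\alpha_\star$. There are $\eta_0,c,C>0$, independent of $\theta,r,M,\kappa$, such that $\theta+\kappa+1/r\le\eta_0$ implies
\[
\E\|a_t(i)\|^\alpha\le C\big(\eps^\alpha+e^{-ct}R_0^\alpha\big)\qquad\text{for all }t,i.
\]
\end{lemma}

A small spread is useful only if it controls the true error. Define the error-to-spread ratio and the effective model noise by
\[
q_t(i)=\frac{|e_t(i)|}{\eps+\|a_t(i)\|},\qquad \widetilde\xi_t=\frac{X_t-\widetilde F_t(X_{t-1})}{\eps}.
\]

\begin{lemma}[Error-to-spread ratio]\label{lem:ratio}
Let Assumption~\ref{a:near} hold and let $\beta\ge1$. There are $\kappa_0,M_0,c,C>0$, depending on $\theta$ and $r$, such that the following holds for $\kappa\le\kappa_0$ and $M\ge M_0$.
\begin{enumerate}
\item For all $t,i$,
\[
\E q_t(i)^\beta\le C\Big(1+\sup_{s,j}\big(\E|\widetilde\xi_s(j)|^{2\beta}\big)^{1/2}+e^{-ct}(R_0/\eps)^\beta\Big).
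\]
\item Let $H\le t$. Let $\mathcal G$ be the event that $\widetilde\xi_s(j)=\sigma\xi_s(j)$ whenever $t-H<s\le t$ and $\dist(i,j)\le(t-s+1)(r+1)$. Then
\[
\E\big[\one_{\mathcal G}\,q_t(i)^\beta\big]\le C\Big(1+e^{-cH}\sup_j\E q_{t-H}(j)^\beta\Big).
\]
\end{enumerate}
\end{lemma}

The stabilising effect of inflation is classical for the exact Kalman filter \cite{And73}. Here it is obtained for a finite ensemble, whatever the size of the spread.

\begin{theorem}[Accuracy for nearly linear dynamics]\label{thm:lin}
Let $0<\alpha<\alpha_\star$. There is $\eta>0$ such that for all $\theta\le\eta$ and $r\ge1/\eta$ there are $\kappa_0,M_0,C>0$ with the following property. If the plain filter satisfies Assumption~\ref{a:near} with $\kappa\le\kappa_0$, and $M\ge M_0$, then
\[
\E|e_t(i)|^\alpha+\E\|a_t(i)\|^\alpha\le C\eps^\alpha\qquad\text{for all }i\text{ and all }t\ge C\log(R_0/\eps).
\]
\end{theorem}

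We call such $\theta,r,M$ \emph{admissible} for $\alpha$. They do not depend on $N_x$, $t$ or $\eps$. The error is of order $\eps$ in probability for every $p>0$, and in mean square for $p>1-L^{-2}$. The latter is the critical probability for a single scalar mode \cite{Sin04}, so coupling and a bounded ensemble do not raise it. Two examples place the theorem in context.

\emph{The exponent is sharp.} Take $F_t(x)=Lx$, $\sigma=1$ and uniform sampling with $p=N_J/N_x$. With probability $p(1-p)^k$, component $i$ was last observed at time $t-k\ge1$. If $k\ge1$, it then contains the term $\eps L^{k-1}\xi_{t-k+1}(i)$, which is independent of the data. Hence every estimator has $\alpha$-th error moment at least
\[
c\,\eps^\alpha\sum_{1\le k<t}\big((1-p)L^\alpha\big)^k ,
\]
which is unbounded in $t$ for $\alpha\ge\alpha_\star$. In this example all $N_x$ Lyapunov exponents are positive, and no fixed set $J$ with $N_J<N_x$ permits tracking.

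\emph{Correcting only the observed components is not enough.} On a cycle with $N_x>t$, take $[F_t(x)]_i=2x_i+2x_{i+1}$ and $\sigma=1$, and observe components independently with probability $p$. Consider the scheme that replaces observed components by their data and leaves the others unchanged. If $p$ is small, oriented percolation \cite{Dur84} provides, with probability bounded away from zero, an unobserved directed path from time $1$ to $(t,i)$. On this event the error has conditional standard deviation at least $2^{t-1}\eps$. Theorem~\ref{thm:lin} applies to the same system.

\subsection{Nonlinear dynamics}\label{sec:nonlin}

\begin{asspt}[Smooth model]\label{a:smooth}
The maps $F_t$ are twice continuously differentiable, with $\sum_j|\partial_j[F_t]_i|\le L$ and $\sum_{j,k}|\partial_j\partial_k[F_t]_i|\le L_2$, where $L,L_2>1$.
\end{asspt}

\begin{asspt}[Bounded model]\label{a:bounded}
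We have $|[F_t(x)]_i|\le L_0$ and $|X_0(i)|\le L_0$ for all $x,t,i$.
\end{asspt}

Any explicit Runge--Kutta discretisation of Lorenz-96, with any forcing and any fixed number of steps per cycle, satisfies both assumptions after smooth truncation outside a box containing $X_0$. A deterministic trajectory that stays in the box is not affected by the truncation. As in \cite{AWD}, such a bound on the trajectory is a hypothesis.

Over very long times, a gap in the data will somewhere let the ensemble leave the linear regime. To recover from this we use a coarse estimate, called the \emph{anchor}, computed from nearby data alone.

\begin{lemma}[Anchor]\label{lem:anchor}
Let Assumptions~\ref{a:smooth} and~\ref{a:bounded} hold. There is $C$ such that for $1\le n<t$ and $\eps\le e^{-Cn^2}$ there is a randomised estimator $\widehat X_t(i)$, with $|\widehat X_t(i)|\le L_0+2$, that uses only the observations in $\mathcal C_n(t,i)$ and satisfies
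\[
\Prob\big(|\widehat X_t(i)-X_t(i)|>e^{-n}\big)\le Cn^{d+2}(1-p)^n .
\]
It is obtained from a linear programme of size $\exp(Cn^{d+2})$ and does not use the law of $X_0$.
\end{lemma}

Set $\widehat X_t=0$ for $t\le n$. Given $\delta>0$, let $\pi_t$ clip each component of its argument to within $\delta$ of $\widehat X_{t-1}$. The \emph{safeguarded filter} uses the forecast map
\begin{equation}\label{eq:safe}
\widetilde F_t(x)=F_t(\pi_tx)+\nabla F_t(\widehat X_{t-1})(x-\pi_tx).
\end{equation}
Members close to the anchor are thus propagated by the full model, and any excess by the tangent model. The map \eqref{eq:safe} satisfies Assumption~\ref{a:near} with $A_t=\nabla F_t(\widehat X_{t-1})$ and $\kappa=L_2\delta$. Indeed, $G_t(x)=F_t(\pi_tx)-A_t\pi_tx$, and the rows of $\nabla F_t-A_t$ have $\ell^1$-norm at most $L_2\delta$ on the range of $\pi_t$.

\begin{theorem}[Accuracy for nonlinear dynamics]\label{thm:nonlin}
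Let Assumption~\ref{a:smooth} hold, let $0<\alpha<\alpha_\star$, and let $\theta,r,M$ be admissible for $\alpha$. The following holds for all $i$ and $x>0$, with constants that depend on these parameters.
\begin{enumerate}
\item If $R_0=\eps$, the plain filter satisfies
\[
\Prob\big(|e_t(i)|>x\eps\big)\le Cx^{-\alpha}+Ct^{d+1}\eps^\alpha\qquad\text{for all }t\ge0 .
\]
\item Let Assumption~\ref{a:bounded} hold as well, let $R_0\le1$, and take $\delta=\kappa_0/L_2$. There is $\eps_0>0$ such that for $\eps\le\eps_0$ and any anchor depth $n$ with
\begin{equation}\label{eq:depth}
\big(\log\log(1/\eps)\big)^2\le n\le c\sqrt{\log(1/\eps)},
\end{equation}
the safeguarded filter satisfies
\[
\Prob\big(|e_t(i)|>x\eps\big)\le Cx^{-\alpha}+e^{-cn}\qquad\text{for all }t\ge C\log(1/\eps).
\]
\end{enumerate}
\end{theorem}

The horizon in the first part is a power of $1/\eps$, whereas a free forecast is only guaranteed to be useful for a time of order $\log(1/\eps)$. In the second part there is no horizon, and $\eps_0$ does not depend on $N_x$. With the smallest depth in \eqref{eq:depth}, the size of the linear programme for one component is $\eps^{-o(1)}$.

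\section{Localisation and optimality}\label{sec:opt}

We first consider the exact Kalman filter. Fix $t_0<t$, a point $o=(t,i)$, and deterministic matrices $A_s$ as in Assumption~\ref{a:near}. Equip $\mathcal Z=\{(s,j):t_0<s\le t\}$ with the distance
\[
|(s,j)-(s',j')|=\max\{|s-s'|,\dist(j,j')\}.
\]
For $\NN\subset\mathcal Z$ consider the linear model
\begin{equation}\label{eq:linmodel}
v_{t_0}=0,\qquad Dv=\one_\NN\,\xi,\qquad v_s(j)+\zeta_s(j)\ \text{ observed for }j\in J_s .
\end{equation}
The usual model is $\NN=\mathcal Z$. We regard $D$ as an invertible operator on $\R^{\mathcal Z}$.

A pair $\mathsf c=(\Phi,\Psi)$ of functions on $\mathcal Z$, with $\Psi$ supported on observed points, \emph{represents} $z$ if $D^T\Phi+\Psi=\one_z$. Equivalently, $v(z)=\langle\Phi,Dv\rangle+\langle\Psi,v\rangle$ for all $v$. The estimator $\langle\Psi,v+\zeta\rangle$ of $v(z)$ then has error variance
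\[
|\mathsf c|_\NN^2=\sum_{\NN}\Phi^2+\sum_{\mathcal Z}\Psi^2 .
\]
We write $|\mathsf c|=|\mathsf c|_{\mathcal Z}$. The minimiser $\mathsf c_\star=(\Phi_\star,\Psi_\star)$ for $z=o$ gives the Kalman estimate, and $P_\star=|\mathsf c_\star|^2_\NN$ is the conditional variance of $v(o)$.

\begin{theorem}[Localisation of the Kalman filter]\label{thm:kalman}
Assume uniform sampling, and let $\NN$ contain all points of $\mathcal Z$ within distance $R$ of $o$. With probability at least $1-Ce^{-cR}$,
\[
\sum_{|z-o|\ge R}\Psi_\star(z)^2\le Ce^{-cR}P_\star ,
\]
and $o$ has a representation $\mathsf c'$ supported in $\{|z-o|<R\}$ with $|\mathsf c'|^2\le(1+Ce^{-cR})P_\star$. The constants depend only on $C_0,d,L,p$.
\end{theorem}

Randomisation therefore produces the decay that localisation presupposes. This leads to our final result.

\begin{theorem}[Small-noise Bayes optimality]\label{thm:opt}
Let Assumptions~\ref{a:smooth} and~\ref{a:bounded} hold, with $\sigma=1$, $R_0\le1$ and uniform sampling. For every $\gamma>0$ there are $\theta,r,M,\delta,\eps_0,C$, independent of $N_x$, such that the safeguarded filter with a depth as in \eqref{eq:depth} has the following property. For $\eps\le\eps_0$, $t\ge C\log(1/\eps)$, all $i$, all $x>0$, and every estimator $\widetilde X$ based on the observations up to time $t$,
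\[
\Prob\big(|\overline X_t(i)-X_t(i)|\le x\eps\big)\ \ge\ \Prob\big(|\widetilde X-X_t(i)|\le x\eps\big)-\gamma .
\]
If the $F_t$ are linear, the same holds for the plain filter without Assumption~\ref{a:bounded}, for every $\eps$ and all $t\ge C(1+\log(R_0/\eps))$.
\end{theorem}

In particular, $\widetilde X$ may be computed from the exact nonlinear filtering distribution, using all data in the domain.

\section{Outlook}

For randomised observations, the number of positive Lyapunov exponents is not a threshold for tracking. The observation density determines the tail of the error, and the ensemble size and radius that our proofs require. This does not conflict with the experiments in \cite{AWD}, where the ensemble size, the radius and the noise level are fixed.

Several questions remain. Our values of $M$, $r$ and $1/\eps_0$ are very large, and the anchor is a theoretical construction rather than a practical method. We do not know whether the plain filter stays accurate for all time in the nonlinear case, since a local loss of track might spread when $p$ is small. Finally, the proofs use the averaged gain and the inflation \eqref{eq:forecast}. They do not cover the square-root or continuous-time filters considered in \cite{AWD}.

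\section{Appendix}

This appendix contains the proofs. In an orthonormal basis of $\HH$, the vectors $g_t(i)$ and $h_t(i)$ have independent $N(0,1/(M-1))$ coordinates. In particular, all moments of their norms are bounded uniformly in $M$. By Assumption~\ref{a:init}, the $k$-th moments of $|e_0(i)|$ and $\|a_0(i)\|$ are at most $CR_0^k$, also uniformly in $M$.

\subsection{Proof of local observability}

\begin{proof}[Proof of Lemma~\ref{lem:obs}]
Put $B_s=B(i,t-s)$, so that $A_s$ maps $\R^{B_{s-1}}$ to $\R^{B_s}$. We construct subspaces $V_s\subset\R^{B_s}$, starting from $V_{t-n}=\R^{B_{t-n}}$.

Given $V_{s-1}$, let $W_s=A_sV_{s-1}$. In a basis matrix of $W_s$, choose a maximal square submatrix with the largest absolute determinant, as in \cite{GT01}. Let $I_s\subset B_s$ be its set of rows. By Cramer's rule, $W_s$ has a basis $(f_j)_{j\in I_s}$ with $f_j(k)=\one_{j=k}$ for $k\in I_s$ and $|f_j|_\infty\le1$. Define
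\[
V_s=\operatorname{span}\{f_j:\ j\in I_s\setminus J_s\}.
\]
The set $I_s$ is $\FF_{s-1}$-measurable, so $\E[\dim V_s\mid\FF_{s-1}]\le(1-p)\dim V_{s-1}$. By Markov's inequality, $E=\{V_t=\{0\}\}$ has the stated probability.

By taking inner products with unit vectors, it suffices to treat real-valued $v$. Let $\nu$ be the maximum in the statement. Let $\Delta_s$ be the sup-norm distance from $v_s|_{B_s}$ to $V_s$, so that $\Delta_{t-n}=0$. There is $f\in W_s$ with $|v_s-f|_\infty\le L\Delta_{s-1}+\nu$ on $B_s$. For $j\in I_s\cap J_s$ this gives $|f(j)|\le L\Delta_{s-1}+2\nu$. Since $f-\sum_{j\in I_s\cap J_s}f(j)f_j$ belongs to $V_s$, we obtain
\[
\Delta_s\le\big(1+|B(i,n)|\big)(L\Delta_{s-1}+2\nu).
\]
On $E$ we have $|v_t(i)|=\Delta_t$, and the claim follows by iteration.
\end{proof}

\subsection{Proof of the spread bound}\label{app:spread}

\begin{proof}[Proof of Lemma~\ref{lem:spread}]
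\emph{Step 1: slow variation.} The weights $\omega_R$ lie in $[0,C/r]$ and sum to one, so $0\preceq T_s(i)\preceq I$. We claim that
\begin{equation}\label{eq:slow}
\|T_s(i)-T_s(j)\|\le C\frac{\dist(i,j)}r,\qquad
\|(I-T_s(i))y_s(j)\|\le C\frac{\dist(i,j)}r\|y_s(j)\|,
\end{equation}
the second inequality for $j\in J_s$.

Let $k=\dist(i,j)$. For a unit vector $v$, the function $f_i(R)=\|\Pi_s(i,R)v\|^2$ is non-decreasing with values in $[0,1]$, and $f_j(R)\le f_i(R+k)$. Hence
\[
\langle v,(T_s(j)-T_s(i))v\rangle\le\frac Cr\sum_{R\ge0}\big(f_i(R+k)-f_i(R)\big)\le\frac{Ck}r .
\]
Exchanging $i$ and $j$ gives the first inequality. The second holds because $\Pi_s(i,R)y_s(j)=y_s(j)$ for $R\ge k$.

\emph{Step 2: a common transform.} The forecast anomaly is $z_s=A_sa_{s-1}+w_s$, where $w_s$ is the anomaly of the values of $G_s$. Comparing these values with $G_s(\overline X_{s-1})$ gives
\begin{equation}\label{eq:w}
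\|w_s(j)\|\le C\kappa\max_{k\in B(j,1)}\|a_{s-1}(k)\| .
\end{equation}
Fix $(t,i)$ and $n\le t$, and write $\eta=\theta+\kappa+1/r$. Let $S$ be the maximum of $\|a_{t-n}\|$ over $B(i,2n)$. Let $\Xi-1$ be the maximum of $\|g_s(j)\|$ and $\|h_s(j)\|$ over $t-n<s\le t$ and $j\in B(i,2n)$. By \eqref{eq:forecast} and \eqref{eq:analysis},
\begin{equation}\label{eq:crude}
\|a_s(j)\|\le\|u_s(j)\|\le C\,\Xi\Big(\eps+\max_{k\in B(j,1)}\|a_{s-1}(k)\|\Big).
\end{equation}
All anomalies used below therefore have norm at most $(C\Xi)^n(\eps+S)$.

Put $U_s=I-T_s(i)$ and $\UU_s=U_tU_{t-1}\cdots U_s$. These contractions belong to the central component $i$, but we apply them at all components. Define
\[
v_s(j)=\UU_su_s(j)\quad(t-n<s\le t),\qquad v_{t-n}(j)=\UU_{t-n+1}a_{t-n}(j).
\]
Then $v_t(i)=a_t(i)$. We claim that for $t-n<s\le t$ and $j\in B(i,n)$,
\begin{equation}\label{eq:straight}
\|(Dv)_s(j)-\eps\,\UU_sg_s(j)\|+\one_{j\in J_s}\|v_s(j)+\eps\,\UU_sh_s(j)\|\le C_n\,\eta\,\Xi^{n+1}(\eps+S).
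\end{equation}
Indeed, by \eqref{eq:forecast} and \eqref{eq:w}, $u_s(j)$ differs from $[A_sa_{s-1}](j)+\eps g_s(j)$ by at most $C(\theta+\kappa)\Xi\max_{B(j,1)}\|a_{s-1}\|$. For $s-1>t-n$ we have
\[
\UU_sa_{s-1}(k)-v_{s-1}(k)=\UU_s\big(T_{s-1}(i)-T_{s-1}(k)\big)u_{s-1}(k),
\]
and for $s-1=t-n$ the left side vanishes. Finally, $v_s(j)+\eps\,\UU_sh_s(j)=\UU_sy_s(j)$, and the first factor applied to $y_s(j)$ is $I-T_s(i)$. Now \eqref{eq:straight} follows from \eqref{eq:slow}.

\emph{Step 3: contraction.} By \eqref{eq:straight}, the maximum in Lemma~\ref{lem:obs} is at most
\[
\nu=\eps\Xi+C_n\eta\,\Xi^{n+1}(\eps+S).
\]
On $E$ we get $\|a_t(i)\|\le\Omega_n\nu$. In any case, iterating $v_s=A_sv_{s-1}+(Dv)_s$ gives $\|a_t(i)\|\le L^nS+nL^n\nu$. Thus
\[
\|a_t(i)\|\le\big(L^n\one_{E^{\rm c}}+C_n\eta\,\Xi^{n+1}\big)S+C_n\Xi^{n+1}\eps .
\]
The variable $S$ is $\FF_{t-n}$-measurable, and $\Xi$ is independent of $\FF_{t-n}$. Bounding $S^\alpha$ by a sum over $B(i,2n)$, we obtain
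\[
\E\|a_t(i)\|^\alpha\le\Big(Cn^{2d}\big(L^\alpha(1-p)\big)^n+C_n\eta^\alpha\Big)\sup_j\E\|a_{t-n}(j)\|^\alpha+C_n\eps^\alpha .
\]
Since $\alpha<\alpha_\star$, we have $L^\alpha(1-p)<1$. Choose $n$ and then $\eta_0$ so that the bracket is at most $1/2$. Iterating, and using \eqref{eq:crude} for the remaining steps, of which there are fewer than $n$, proves the lemma.
\end{proof}

\subsection{Proof of the bound on the error-to-spread ratio}\label{app:ratio}

\begin{proof}[Proof of Lemma~\ref{lem:ratio}]
Fix $(t,i)$ and a window length $\ell\le t$. Put $t_0=t-\ell$, $\rho=1+\theta$ and $\Lambda=C_0(1+\ell(r+1))^d$. Define
\[
\mathcal K=\{(s,j):\ t_0<s\le t,\ \dist(i,j)\le(t-s)(r+1)+r\},
\]
\[
Q_s=\max\{q_s(j):\ \dist(i,j)\le(t-s)(r+1)\},\qquad Z=\max_{\mathcal K}\big(|\widetilde\xi|+|\zeta|\big).
\]

\emph{Step 1: errors and anomalies have the same propagators.} Let $\widetilde g_s(j)=g_s(j)+\rho w_s(j)/b_s(j)$. By \eqref{eq:w}, the shift of $g_s(j)$ has norm at most $C\kappa/\theta$, and it is $\FF_{s-1}$-measurable. The filter equations read
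\begin{align*}
a_s&=(I-K_s)(\rho A_sa_{s-1}+b_s\widetilde g_s)-\eps K_sh_s,\\
e_s&=(I-K_s)(A_se_{s-1}+\overline w_s-\eps\widetilde\xi_s)+\eps K_s\zeta_s .
\end{align*}
Here $\overline w_s$ is the ensemble average of $G_s(X^{(m)}_{s-1})-G_s(X_{s-1})$. For $k\in B(j,1)$ we have $\theta(\eps+\|a_{s-1}(k)\|)\le b_s(j)$. Therefore, on $\mathcal K$,
\begin{equation}\label{eq:rel}
|\overline w_s(j)|\le\frac{C\kappa}\theta(1+Q_{s-1})\,b_s(j),\qquad |[A_se_{s-1}](j)|\le\frac L\theta\,Q_{s-1}\,b_s(j).
\end{equation}

Let $t_0<t'\le t$ and $\dist(i,i')\le(t-t')(r+1)$. Let $\Phi_s$ be row $i'$ of $(I-K_{t'})A_{t'}\cdots A_{s+1}(I-K_s)$. Let $\Psi_s$ be the same row with the last factor replaced by $K_s$. Both are supported in $\mathcal K$. With sums over $t_0<s\le t'$ and all $j$,
\begin{align}
a_{t'}(i')&=\sum_{s,j}\rho^{t'-s}\big[\Phi_sb_s\widetilde g_s-\eps\Psi_sh_s\big](j)+\rho^{t'-t_0}\sum_j\big[\Phi_{t_0+1}\,(A_{t_0+1}a_{t_0})\big](j),\label{eq:aexp}\\
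e_{t'}(i')&=\sum_{s,j}\big[\Phi_s(\overline w_s-\eps\widetilde\xi_s)+\eps\Psi_s\zeta_s\big](j)+\sum_j\big[\Phi_{t_0+1}\,(A_{t_0+1}e_{t_0})\big](j).\label{eq:eexp}
\end{align}

Consider the at most $2\ell\Lambda$ vectors $\widetilde g_s(j),h_s(j)$ with $(s,j)\in\mathcal K$. Project them onto the orthogonal complement of $\{a_{t_0}(j):\dist(i,j)\le\ell(r+1)\}$, and let $\mu$ be the smallest singular value of the projected family. The projection removes the last term in \eqref{eq:aexp}, so
\begin{equation}\label{eq:coef}
\sum_{s,j}\rho^{2(t'-s)}\big(\Phi_s(j)^2b_s(j)^2+\eps^2\Psi_s(j)^2\big)\le\mu^{-2}\|a_{t'}(i')\|^2 .
\end{equation}
This holds for every realisation, although the coefficients depend on the vectors.

\emph{Step 2: negative moments of $\mu$.} We claim that for every $k>0$,
\begin{equation}\label{eq:mu}
\E[\mu^{-k}\mid\FF_{t_0}]\le2^k+1 ,
\end{equation}
provided that $\kappa\le c\theta/\sqrt{\ell\Lambda}$ and that $M$ is large in terms of $k,\ell,\Lambda$.

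Without the shifts, the Gram matrix of the projected family tends to the identity in conditional probability as $M\to\infty$. The convergence is uniform, since the subspace removed has dimension at most $\Lambda$. The shifts change $\mu$ by at most $C\kappa\sqrt{\ell\Lambda}/\theta\le1/4$. Hence $\Prob(\mu<1/2\mid\FF_{t_0})\to0$ uniformly.

Next, order the vectors by time. Consider the distance from each vector to the span of its predecessors and the removed subspace. Given the past, this is the norm of a shifted Gaussian vector with covariance $I/(M-1)$, in dimension at least $(M-1)/2$. It stochastically dominates the unshifted norm. So its negative moments of any fixed order are bounded uniformly for large $M$.

The product of these distances is the product of the singular values, and the largest singular value has bounded moments of all orders. H\"older's inequality therefore bounds $\E[\mu^{-2k}\mid\FF_{t_0}]$ uniformly for large $M$. Applying the Cauchy--Schwarz inequality on $\{\mu<1/2\}$ gives \eqref{eq:mu}.

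\emph{Step 3: contraction.} Put $W=\sqrt{2\ell\Lambda}/\mu$. Insert \eqref{eq:rel} into \eqref{eq:eexp}, and use $b_s\ge\eps$, the Cauchy--Schwarz inequality and \eqref{eq:coef}. This gives
\begin{equation}\label{eq:Q}
Q_{t'}\le W\Big[Z+\frac{C\kappa}\theta\Big(1+\max_{t_0\le s<t'}Q_s\Big)+\frac L\theta\,\rho^{-(t'-t_0-1)}Q_{t_0}\Big].
\end{equation}
By induction on $t'$,
\begin{equation}\label{eq:Qcrude}
\max_{t_0\le s\le t}Q_s\le\Gamma\,(1+Z+Q_{t_0}),\qquad\Gamma=(1+CW/\theta)^\ell .
\end{equation}
Substituting this into \eqref{eq:Q} for $t'=t$ yields
\begin{equation}\label{eq:Qcontr}
q_t(i)\le C\Gamma^2(1+Z)+\Gamma'Q_{t_0},\qquad\Gamma'=\frac{CW}\theta\big(\rho^{-\ell}+\kappa\Gamma\big).
\end{equation}

The quantity $\Lambda$ grows polynomially in $\ell$, whereas $\rho^{-\ell}$ decays exponentially. By \eqref{eq:mu}, we can choose first $\ell$, then $\kappa_0$, then $M_0$, so that
\[
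2^\beta\Lambda\,\E[(\Gamma')^\beta\mid\FF_{t_0}]\le\tfrac12,\qquad\E[\Gamma^{4\beta}\mid\FF_{t_0}]\le C .
\]
Then \eqref{eq:Qcontr} gives
\[
\E q_t(i)^\beta\le C\big(\E(1+Z)^{2\beta}\big)^{1/2}+\tfrac12\sup_j\E q_{t-\ell}(j)^\beta .
\]
Iteration, with \eqref{eq:Qcrude} for a last incomplete window, proves the first statement.

For the second statement, write $\mathcal G=\mathcal G(t,i,H)$ and let $H\ge\ell$. On this event we may replace $\widetilde\xi$ by $\sigma\xi$ in $Z$. Moreover, $\mathcal G(t,i,H)\subset\mathcal G(t_0,j,H-\ell)\in\FF_{t_0}$ for every $j$ occurring in $Q_{t_0}$. The same iteration therefore applies to $\one_{\mathcal G}\,q$.
\end{proof}

\subsection{Proof of the anchor bound}

\begin{proof}[Proof of Lemma~\ref{lem:anchor}]
\emph{Step 1: reduction to finitely many trajectories.} For $t-n\le s\le t$, take a grid in $\R$ with mesh $\Delta_s=e^{-n}(1-p)^{n(t-s)}$, shifted uniformly at random and independently of everything else. Let $[x]_s$ be the centre of the cell containing $x$. On the sections $B(i,t-s)$ define
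\[
\chi_{t-n}=[X_{t-n}]_{t-n},\qquad\chi_s=[F_s(\chi_{s-1})]_s .
\]
Consider the event on which the following three conditions hold:
\begin{itemize}
\item $|X_{t-n}|\le L_0+1$ on $B(i,n)$;
\item $\eps|\xi|$ and $\eps|\zeta|$ are at most $\Delta_{t-n}$ on $\mathcal C_n(t,i)$;
\item every $X_s(j)$ in $\mathcal C_n(t,i)$ is farther than $(L+1)\Delta_{s-1}$ from the grid of level $s$.
\end{itemize}
Since $\Delta_{s-1}/\Delta_s=(1-p)^n$, Chebyshev's inequality and a union bound show that this event fails with probability at most $Cn^{d+1}(1-p)^n$, provided $\eps\le e^{-Cn^2}$. On the event, induction gives $\chi_s=[X_s]_s$. Moreover, $[Y_s(j)]_s=\chi_s(j)$ at all observed points of the cone.

Fix the grids, and let $\mathcal S$ be the set of possible values of $\chi_{t-n}$ when the first condition holds. Then $\log|\mathcal S|\le Cn^{d+2}$. It remains to recover $\chi_t(i)$ from exact observations of $\chi$.

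\emph{Step 2: entropy contraction.} Give $\chi_{t-n}$ an arbitrary prior on $\mathcal S$, independent of $(J_s)$. Let $\mathcal O_s$ consist of the observed points in the cone up to time $s$ and the values of $\chi$ at these points. Write $\mathsf H$ for Shannon entropy. Since $\chi_s$ is a function of $\chi_{s-1}$,
\[
\mathsf H(\chi_s\mid\mathcal O_{s-1})\le\mathsf H(\chi_{s-1}\mid\mathcal O_{s-1}).
\]
We now use Shearer's argument \cite{CGFS86}. Order the components. For a fixed set $J$ and a fixed value of $\mathcal O_{s-1}$, the chain rule gives
\[
\mathsf H(\chi_s|_J)\ge\sum_{j\in J}\mathsf H\big(\chi_s(j)\mid\chi_s(k),\,k<j\big).
\]
Given $\mathcal O_{s-1}$, the set $J_s$ is independent of $\chi$ and contains each $j$ with probability at least $p$. Averaging shows that the new observations remove at least the fraction $p$ of the entropy:
\[
\mathsf H(\chi_s\mid\mathcal O_s)\le(1-p)\,\mathsf H(\chi_s\mid\mathcal O_{s-1}).
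\]
Hence $\mathsf H(\chi_t\mid\mathcal O_t)\le(1-p)^n\log|\mathcal S|$. The most probable value is wrong with probability at most this entropy, because $1-\max_k\pi_k\le-\log\max_k\pi_k\le\mathsf H(\pi)$ for any distribution $\pi$.

\emph{Step 3: removing the prior.} There are finitely many states and finitely many deterministic decision rules. By von Neumann's minimax theorem, some randomised rule has error probability at most $(1-p)^n\log|\mathcal S|$ for \emph{every} element of $\mathcal S$. It solves a linear programme with one variable for each observation pattern, consistent data set and output, that is, with at most $\exp(Cn^{d+2})$ variables.

Apply this rule to the values $[Y_s(j)]_s$, returning $0$ if they are inconsistent. The signal and the grids are independent of $(J_s)$, and $|\chi_t(i)-X_t(i)|\le e^{-n}$ on the event of Step~1. This proves the lemma.
\end{proof}

\subsection{Proof of the accuracy bounds}\label{app:acc}

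\begin{proof}[Proof of Theorem~\ref{thm:lin}]
Choose $\alpha'\in(\alpha,\alpha_\star)$ so that $1/\beta=1/\alpha-1/\alpha'$ defines some $\beta\ge1$. Take $\eta_0\le1$ from Lemma~\ref{lem:spread} for $\alpha'$, and put $\eta=\eta_0/3$. Take $\kappa_0\le\eta$ and $M_0$ from Lemma~\ref{lem:ratio}. By H\"older's inequality,
\begin{equation}\label{eq:holder}
\E|e_t(i)|^\alpha\le\big(\E q_t(i)^\beta\big)^{\alpha/\beta}\big(\E(\eps+\|a_t(i)\|)^{\alpha'}\big)^{\alpha/\alpha'} .
\end{equation}
Since $\widetilde\xi=\sigma\xi$, the two lemmas give the result. The proof applies equally to any forecast map that satisfies Assumption~\ref{a:near} with $\kappa\le\kappa_0$ and has $\widetilde F_t(X_{t-1})=F_t(X_{t-1})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonlin}]
For the first part, consider an auxiliary filter with the same random numbers. It uses \eqref{eq:safe} with the true state as anchor and $\delta=\kappa_0/L_2$. By the last remark, it satisfies the bound of Theorem~\ref{thm:lin} for all $t\ge0$.

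By locality, the auxiliary and plain filters agree at $(t,i)$ unless some auxiliary member is farther than $\delta$ from the signal at a point $(s,j)$ with $s<t$ and $\dist(i,j)\le(t-s)(r+1)$. There are at most $Ct^{d+1}$ such points. At each of them the probability is at most
\[
\Prob\big(|e_s(j)|+\sqrt M\|a_s(j)\|>\delta\big)\le C\eps^\alpha .
\]
A union bound and Markov's inequality prove the first part.

For the second part, Lemma~\ref{lem:spread} applies directly. From \eqref{eq:safe},
\[
|[F_s(X_{s-1})-\widetilde F_s(X_{s-1})]_j|\le2L\max_{B(j,1)}|X_{s-1}-\pi_sX_{s-1}| .
\]
The right side has bounded moments of all orders. It vanishes if the anchor is within $\delta$ of $X_{s-1}$ on $B(j,1)$. The first part of Lemma~\ref{lem:ratio} therefore gives $\E q_s(j)^\beta\le C\eps^{-\beta}$ for all $s,j$.

Now take $H=\lceil C\log(1/\eps)\rceil$ in the second part of that lemma, and let $t>H+n$. Then
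\begin{equation}\label{eq:good}
\E[\one_{\mathcal G}\,q_t(i)^\beta]\le C,\qquad\Prob(\mathcal G^{\rm c})\le CH^{d+1}n^{d+2}(1-p)^n\le e^{-cn}.
\end{equation}
The second estimate holds for small $\eps$. It uses Lemma~\ref{lem:anchor}, together with $e^{-n}\le\delta/2$ and $H\le Ce^{\sqrt n}$, both of which follow from \eqref{eq:depth}. Applying \eqref{eq:holder} with the factor $\one_{\mathcal G}$, and then Markov's inequality, completes the proof.
\end{proof}

\subsection{Proof of localisation of the Kalman filter}

\begin{proof}[Proof of Theorem~\ref{thm:kalman}]
Points of $\mathcal Z$ at distance one are called neighbours. Call $z$ \emph{good} if it has a representation $\mathsf c^z$ that is supported within distance $n$ of $z$ and has $\ell^1$-norm at most $\Omega_n$. Points at most $n$ steps after $t_0$ are always good, since one can take $\Psi=0$. For the other points, the Hahn--Banach theorem turns the inequality of Lemma~\ref{lem:obs} into such a representation.

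Call $z$ \emph{fine} if $z$ and all its neighbours are good. The event that $z$ is not fine has probability at most $\pi_n=Cn^d(1-p)^n$. It is a decreasing function of the observation indicators within distance $n+1$ of $z$.

Under uniform sampling these indicators are negatively associated \cite{JP83}. This implies that decreasing events depending on disjoint sets of indicators occur together with probability at most the product of their probabilities.

\emph{Step 1: paths cross many good points.} Let $\varrho(z)$ be the minimum, over paths of neighbours from $o$ to $z$, of the number of steps with two good endpoints. The values of $\varrho$ at two neighbours differ by at most one, and they are equal unless both points are good.

Put $w=2n+3$ and $m=\lfloor R/w\rfloor$. Consider a path from $o$ to a point at distance at least $R$. Let $z_0=o$, and let $z_{k+1}$ be the point that follows the last visit of the path to $\{|z-z_k|<w\}$. This defines $z_1,\dots,z_m$ with $|z_{k+1}-z_k|=w$ and pairwise distances at least $w$.

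There are at most $(Cw^{d+1})^m$ such sequences. The probability that one of them has at least $m/2$ points that are not fine is at most $(2Cw^{d+1}\pi_n^{1/2})^m$. Fix $n$ so large that this is at most $e^{-m}$. Outside this event, every such path enters at least $m/2$ fine points, and hence
\begin{equation}\label{eq:inside}
\{\varrho<m/2\}\subset\{|z-o|<R\}\subset\NN .
\end{equation}

\emph{Step 2: cutting off along good points.} Let $k\ge0$ satisfy $k+n+1<m/2$, and put $\chi=\one_{\varrho\le k}$. Then
\[
D^T(\chi\Phi_\star)+\chi\Psi_\star=\one_o+f,\qquad f=D^T(\chi\Phi_\star)-\chi D^T\Phi_\star .
\]
Only pairs of neighbours with different values of $\chi$ contribute to $f$. Thus $f$ is supported on good points with $\varrho\in\{k,k+1\}$. Its $\ell^2$-norm is at most $C$ times that of $\Phi_\star$ on $\{k\le\varrho\le k+1\}$.

The pair $\widetilde{\mathsf c}=\sum_zf(z)\mathsf c^z$ is supported in the shell $\Sigma=\{k-n\le\varrho\le k+n+1\}$, which lies in $\NN$. The supports of the $\mathsf c^z$ have bounded overlap, so $|\widetilde{\mathsf c}|\le C|\one_\Sigma\mathsf c_\star|$. By construction,
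\[
\mathsf c'=\chi\mathsf c_\star-\widetilde{\mathsf c}
\]
represents $o$. Minimality of $\mathsf c_\star$ gives $\langle\mathsf c_\star,\mathsf c'-\mathsf c_\star\rangle_\NN=0$. With $\tau(k)=|\one_{\varrho>k}\mathsf c_\star|_\NN^2$, this becomes
\[
\tau(k)=-\langle\mathsf c_\star,\widetilde{\mathsf c}\rangle\le C|\one_\Sigma\mathsf c_\star|^2=C\big(\tau(k-n-1)-\tau(k+n+1)\big).
\]

We conclude by hole filling \cite{Wid71}. Since $\tau$ is non-increasing,
\[
\tau(k+n+1)\le\frac C{1+C}\,\tau(k-n-1).
\]
Also $\tau\le P_\star$, so $\tau(k)\le Ce^{-ck}P_\star$ in this range. Take the largest permitted $k$, which is at least $cR-C$. By \eqref{eq:inside}, this proves the first claim and shows that $\mathsf c'$ has the required support. Finally,
\[
|\mathsf c'|\le\sqrt{P_\star}+C\sqrt{\tau(k-n-1)},
\]
which proves the second claim. Bounded values of $R$ are covered by enlarging $C$.
\end{proof}

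\subsection{Proof of small-noise optimality}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
It suffices to obtain the result with an absolute multiple of $\gamma$ in place of $\gamma$, for small $\gamma$. Fix some $\alpha<\alpha_\star$. We choose, in this order, a radius $R$; admissible $\theta$ and $r$, with $\delta=\kappa_0/L_2$; a window length $\ell\ge R+2$; an admissible $M$; and $\eps_0$. The symbol $o(1)$ refers to $\eps\to0$, uniformly in $N_x$, $i$, $x$ and $t\ge C\log(1/\eps)$.

Let $t_0=t-\ell$, and let $\overline x_s$ be the noise-free orbit starting from $X_{t_0}$. In this proof, $D$ is formed with $A_s=\nabla F_s(\overline x_{s-1})$. These matrices are $\FF_{t_0}$-measurable. Let $P_\star$ be the variance in \eqref{eq:linmodel} for $\NN=\{|z-o|\le R\}$. We have $P_\star\ge1/2$, since $\xi(o)$ enters at most one observation.

Apply Lemma~\ref{lem:obs} and Theorem~\ref{thm:kalman} conditionally on $\FF_{t_0}$. They give $K$ and $R$, depending on $\gamma$ but not on $\ell$, such that with probability at least $1-\gamma$,
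\begin{equation}\label{eq:cprime}
P_\star\le K,\qquad|\mathsf c'|\le\sqrt{P_\star}+\gamma .
\end{equation}
Write $\Upsilon(y)=\Prob(|N(0,1)|\le y)$. We compare both estimators with $\E\Upsilon(x/\sqrt{P_\star})$.

\emph{Step 1: no estimator does better.} Reveal $\FF_{t_0}$, the observation sets, and the model noise outside $\NN$. Let $X^\circ$ be the trajectory obtained by setting $\xi=0$ on $\NN$; it is then known. The remaining noise affects only points within distance $2R$ of $o$, so all other observations can be discarded.

At the affected points, Taylor's formula gives
\[
\Big|\frac{X-X^\circ}\eps-v\Big|\le C_{R,\ell}\,\eps\max|\xi|^2 .
\]
Here $v$ solves \eqref{eq:linmodel}, and the maximum is over the window and over $B(i,2R+\ell+1)$. The observation noise is standard normal. So, on average over the revealed variables, the joint law of $\xi|_\NN$ and the rescaled data $(Y-X^\circ)/\eps$ is within $o(1)$ in total variation of the joint law in \eqref{eq:linmodel}.

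In that model, the posterior of $v(o)$ is Gaussian with variance $P_\star\ge1/2$. Its density is bounded, and an interval of given length has the largest mass when centred at the mean. Hence
\begin{equation}\label{eq:lower}
\Prob\big(|\widetilde X-X_t(i)|\le x\eps\big)\le\E\Upsilon\big(x/\sqrt{P_\star}\big)+o(1).
\end{equation}

\emph{Step 2: linearisation of the filter.} After time $t_0$, replace both the signal map and the forecast map by
\[
x\mapsto\overline x_s+A_s(x-\overline x_{s-1}).
\]
Keep all noises, observation sets and random numbers. Denote the error and the anomalies of this tangent filter by $e^\circ$ and $a^\circ$. We claim that
\begin{equation}\label{eq:tangent}
\big(e_t(i)-e_t^\circ(i)\big)/\eps\to0\quad\text{in probability, uniformly.}
\end{equation}

Only a number of variables independent of $N_x$ is involved. By Lemma~\ref{lem:spread} and \eqref{eq:good}, the values of $e_{t_0}/\eps$ and $a_{t_0}/\eps$ involved are bounded in probability as $\eps\to0$. By Lemma~\ref{lem:anchor}, all anchors involved are within $\delta/2$ of the signal with probability $1-o(1)$. As long as the rescaled variables stay bounded, the clipping is therefore inactive, and the maps differ from their affine versions by $O(\eps^2)$.

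The rescaled update is a locally Lipschitz function of the rescaled variables wherever the local Gram matrices of the $y_s(j)/\eps$ are invertible. Their inverses are bounded in probability. This follows from the successive-distance argument in Step~2 of Section~\ref{app:ratio}, since $y_s(j)/\eps$ is a shift of the fresh Gaussian vector $h_s(j)$. Induction over the $\ell$ cycles proves \eqref{eq:tangent}.

\emph{Step 3: the spread is nearly minimal.} Apply Step~2 of Section~\ref{app:spread} to the tangent filter, with $n=R+1$ and $\kappa=0$. Insert the resulting function $v$ into the representation $\mathsf c'=(\Phi',\Psi')$. By \eqref{eq:straight},
\[
\Big\|a_t^\circ(i)-\eps\sum_s\UU_sf_s\Big\|\le C_R|\mathsf c'|\Big(\theta+\frac1r\Big)\Xi^{R+2}(\eps+S),
\]
where $f_s=\sum_j[\Phi'_sg_s-\Psi'_sh_s](j)$.

Lemma~\ref{lem:spread} applies to the filter that switches to the tangent model at time $t_0$. So $S/\eps$ is bounded in probability, uniformly in $\theta,r,\ell,M$. We can thus fix $\theta$ and $r$ so that, on the event \eqref{eq:cprime}, the right side exceeds $\gamma\eps$ with probability at most $\gamma$.

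The sum $\sum_s\UU_sf_s$ equals $\nu_t$, where $\nu_s=U_s(\nu_{s-1}+f_s)$ and $\nu_{t-n}=0$. Since $U_s$ is a contraction,
\[
\|\nu_s\|^2\le\|\nu_{s-1}\|^2+2\langle\nu_{s-1},f_s\rangle+\|f_s\|^2 .
\]
Condition on $\FF_{t_0}$ and all observation sets. Then $f_s$ is an isotropic Gaussian vector in $\HH$, independent of $\nu_{s-1}$, and $\sum_s\E\|f_s\|^2=|\mathsf c'|^2$. As $M\to\infty$, the cross terms tend to zero and the $\|f_s\|^2$ concentrate at their means. For large $M$ we conclude that, with probability at least $1-3\gamma$, both \eqref{eq:cprime} and
\begin{equation}\label{eq:minspread}
\|a_t^\circ(i)\|\le\eps\big(\sqrt{P_\star}+3\gamma\big)
\end{equation}
hold.

\emph{Step 4: from spread to error.} For the tangent filter, \eqref{eq:eexp} reads
\[
e_t^\circ(i)=\eps\sum_{s,j}[\Psi_s\zeta_s-\Phi_s\xi_s](j)+e^{\rm old},\qquad e^{\rm old}=\sum_j[\Phi_{t_0+1}(A_{t_0+1}e_{t_0})](j).
\]
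Its gains depend only on $\FF_{t_0}$, the observation sets and the vectors $g,h$. Given these, $e^{\rm old}$ and $P_\star$ are fixed. The first term is centred Gaussian with standard deviation $\eps V$, where $V^2=\sum_{s,j}(\Phi_s(j)^2+\Psi_s(j)^2)$. By \eqref{eq:rel} and \eqref{eq:coef},
\[
\eps V\le\frac{\|a_t^\circ(i)\|}\mu,\qquad|e^{\rm old}|\le\frac{L\sqrt\Lambda}{\theta\mu}\,\rho^{1-\ell}\,Q_{t_0}\|a_t^\circ(i)\| .
\]

By \eqref{eq:good}, we have $Q_{t_0}\le C\Lambda/\gamma$ with probability at least $1-\gamma-o(1)$. The constant depends on $\theta$ and $r$, but not on the present $\ell$ or on $M\ge M_0$. Since $\Lambda$ is polynomial in $\ell$, we can fix $\ell$ so that this bound, \eqref{eq:cprime}, \eqref{eq:minspread} and $\mu\ge1/2$ together imply $|e^{\rm old}|\le\gamma\eps$.

For the tangent filter there are no shifts in the definition of $\mu$, so $\mu\to1$ in probability as $M\to\infty$. Fix $M$ large. With probability at least $1-5\gamma-o(1)$ we then have
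\[
V\le\sqrt{P_\star}+4\gamma,\qquad|e^{\rm old}|\le\gamma\eps .
\]
Together with \eqref{eq:tangent}, this gives
\[
\Prob\big(|e_t(i)|\le x\eps\big)\ge\E\Upsilon\Big(\frac{(x-2\gamma)^+}{\sqrt{P_\star}+4\gamma}\Big)-5\gamma-o(1)\ge\E\Upsilon\Big(\frac x{\sqrt{P_\star}}\Big)-C\gamma-o(1).
\]
The last constant is absolute, because $P_\star\ge1/2$ and both $\Upsilon'(y)$ and $y\Upsilon'(y)$ are bounded. Comparison with \eqref{eq:lower} proves the theorem.

If the $F_t$ are linear, the plain filter is its own tangent filter and Step~1 is exact. The first part of Lemma~\ref{lem:ratio} replaces \eqref{eq:good}. All terms $o(1)$ then vanish, which gives the last statement.
\end{proof}

\end{document}
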